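# A Shorter Analysis of Deterministic Sampling for Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased-L2, due to Akcan, Astashyn and Brönnimann, samples $d$ transactions over $m$ items at rate $\alpha$ in one deterministic pass. Their main theorem states that, once a sentinel item is added to every transaction, the discrepancy and the relative error in the sample size are $O(\sqrt{(1-\alpha)m/(\alpha d)})$. We give a short, self-contained proof of this theorem, including its time and space bounds. The proof expands one square and uses only the sign of the acceptance test. It is a streamlined form of the classical vector balancing argument. We also prove the bounds for the exponential variant Biased-EA, again with a sentinel, when $d$ and $m$ are known in advance and $\alpha d\ge 4\ln(2m)$. Below that threshold the empty sample meets the same bounds.

## 1 Introduction

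A sample can stand in for a large collection of transactions only if each item is about as frequent in the sample as in the collection. Akcan, Astashyn and Brönnimann [1] showed how to guarantee this without randomness. Their algorithm, Biased-L2, stores two counters per item and decides on each transaction by a linear test.

The known analyses treat this test as a choice between two futures. They compute the cost of keeping the transaction and the cost of dropping it, check that the test selects the cheaper one, and bound the cheaper cost. We do not make this comparison. Errors move up when the test value is nonpositive and down when it is positive, so the product of the move and the test value is never positive. This is the only fact about the test that the proof needs.

Section 2 reviews earlier arguments. Section 3 gives the algorithms and the proofs, Section 4 compares proofs and explains why the hypotheses are needed, and Section 5 concludes.

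### Our Contributions

- We prove the main theorem of [1], on Biased-L2 with a sentinel, by one calculation that covers both decisions.
- We derive the support and memory bounds in one line each. No lower bound on the sample size is needed.
- We give a complete proof for Biased-EA with a sentinel, for known $d,m$ with $\alpha d\ge4\ln(2m)$. It uses one parameter for all items and includes the memory bound.

## 2 Related Work

Both algorithms, both asymptotic bounds and the sentinel come from [1], which builds on the EASE algorithm of Brönnimann *et al.* [3]. The analysis of Biased-L2 in [1] uses a penalty consisting of the squared error and a correction term. Inequality (3) below is equivalent to that penalty being nonpositive.

Spencer [7] observed that if each arriving vector is signed to have nonpositive inner product with the running sum, then the squared norm of the sum grows by at most the squared norm of the vector. Karnin and Liberty [5] use this argument for coresets. It is the model for our proof, and for $\alpha=1/2$ our calculation (2) is exactly Spencer's. Czerwiński *et al.* [4] show, by a longer geometric argument, that the same signing rule has error bounded independently of the stream length when the vectors come from a finite set.

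For unequal weights, the simplest earlier treatment we know is that of Alon and Spencer [2, Section 2.4], where the greedy choice does at least as well as a biased coin. Our proof for Biased-EA retains such a comparison, in the manner of Raghavan's pessimistic estimators [6]. None of these results is assumed below.

## 3 Deterministic Sampling Algorithms

We fix the notation in Section 3.1 and prove the main theorem in Section 3.2.

### 3.1 Notation

The input $D$ is a sequence of $d\ge1$ transactions, each a nonempty set of items, and $0<\alpha\le1$ is the sampling rate. There are $m$ items. Transaction $j$ has $|j|$ items, and $T_{\rm avg}\le m$ is the average of $|j|$. Arithmetic operations and counter accesses have unit cost, and a number occupies unit space.

As in the proofs of [1], a *sentinel* item $0$ is added to every transaction. We count it in $m$ and $T_{\rm avg}$, which changes each by a factor of at most two.

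The sample is $S$ and its size is $s$. The support $f(i;T)\in[0,1]$ is the fraction of the transactions of $T$ that contain $i$, with $f(i;\emptyset)=0$. The *discrepancy* of $S$ is $\max_i|f(i;S)-f(i;D)|$.

Among the transactions containing $i$, let $n_i$ be the number read so far and $r_i$ the number kept. The *error* of item $i$ is
$$x_i=r_i-\alpha n_i .$$
At the end of the run, $r_i=s f(i;S)$ and $n_i=d f(i;D)$, so
$$s-\alpha d=x_0,\qquad \alpha d\,\bigl(f(i;S)-f(i;D)\bigr)=x_i-f(i;S)\,x_0. \tag{1}$$
Hence, if every $|x_i|\le\varepsilon\alpha d/2$, the discrepancy is at most $\varepsilon$ and $|s-\alpha d|\le\varepsilon\alpha d$.

### 3.2 Biased-L2

Figure 1 restates the algorithm. Its test is line 9 of the pseudocode in [1], written in terms of the counters before they are incremented. (The prose of [1] prints the inequality reversed. We follow the pseudocode.)

```
BIASED-L2(D, α)
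  start with S empty and all n_i = r_i = 0
  for each transaction j, sentinel included:
      g ← sum over i in j of (r_i − α·n_i + 1/2 − α)
      add 1 to n_i for every i in j
      if g ≤ 0: put j in S and add 1 to r_i for every i in j
  return S
```
Fig. 1. Biased-L2 with a sentinel.

**Theorem 1.** *With a sentinel, Biased-L2 returns a sample of discrepancy at most $\varepsilon$ and size $\alpha d(1\pm\varepsilon)$, where*
$$\varepsilon=2\sqrt{\frac{(1-\alpha)T_{\rm avg}}{\alpha d}}\le2\sqrt{\frac{(1-\alpha)m}{\alpha d}}.$$
*It uses $O(dT_{\rm avg})$ time and $O(m+\alpha dT_{\rm avg})$ space.*

*Proof.* Transaction $j$ adds the same number $w$ to every $x_i$ with $i\in j$, namely $w=1-\alpha$ if $g\le0$ and $w=-\alpha$ otherwise. Thus $wg\le0$. Also $(w+\alpha)(w+\alpha-1)=0$, that is, $w^2=(1-2\alpha)w+\alpha(1-\alpha)$. So $\sum_i x_i^2$ changes by
$$\sum_{i\in j}(2wx_i+w^2)=2wg+\alpha(1-\alpha)|j|\le\alpha(1-\alpha)|j|. \tag{2}$$
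Summing over the transactions gives
$$\sum_i x_i^2\le\alpha(1-\alpha)\,dT_{\rm avg}=(\varepsilon\alpha d/2)^2, \tag{3}$$
and (1) gives the discrepancy and the size.

Since $x\le x^2+1/4$, the number of item occurrences stored in the sample is
$$\sum_i r_i=\alpha dT_{\rm avg}+\sum_i x_i\le2\alpha dT_{\rm avg}+m/4 .$$
The counters and the current transaction take $O(m)$ further space, and transaction $j$ takes $O(|j|)$ time. □

### Better Theoretical Bounds

The second theorem of [1] makes the dependence on $m$ logarithmic by changing the decision rule. For $0<\delta<1$, put
$$Q_i^\pm=(1\pm\delta)^{r_i}(1\mp\delta)^{\alpha n_i},\qquad Q=\sum_i\,(Q_i^++Q_i^-).$$
Biased-EA keeps or drops each transaction according to which gives the smaller $Q$, with ties broken arbitrarily. The proof in [1] chooses a separate $\delta$ for each item from its final count. One value, computed in advance from $\alpha$, $d$ and $m$, is enough.

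**Theorem 2.** *Suppose $\alpha d\ge4\ln(2m)$, and let $\delta=\sqrt{\ln(2m)/(\alpha d)}$. With this parameter and a sentinel, Biased-EA returns a sample of discrepancy at most $\varepsilon=12\delta$ and size $\alpha d(1\pm\varepsilon)$. It uses $O(dT_{\rm avg})$ time and $O(m+\alpha dT_{\rm avg})$ space.*

If $\alpha d<4\ln(2m)$, then $12\delta>6$, and returning the empty sample meets all these bounds.

*Proof.* Let $b=1$ if transaction $j$ is kept and $b=0$ otherwise. For $i\in j$, the term $Q_i^\pm$ is multiplied by $(1\pm b\delta)(1\mp\delta)^\alpha$. If these terms are stored, the decision and the update take $O(|j|)$ time.

The new $Q$ is affine in $b$, so the smaller of its values at $0$ and $1$ is at most its value at $b=\alpha$. There, by Bernoulli's inequality, each multiplier is at most $(1\pm\alpha\delta)(1\mp\alpha\delta)\le1$. Thus $Q$ never exceeds its initial value $2m$.

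We have $\delta\le1/2$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Therefore
$$\ln Q_i^\pm\ge\pm\delta x_i-\delta^2(r_i+\alpha n_i). \tag{4}$$
Using $\ln Q_i^\pm\le\ln(2m)=\delta^2\alpha d$ and $r_i+\alpha n_i\le|x_i|+2\alpha d$, we obtain $\delta(1-\delta)|x_i|\le3\delta^2\alpha d$. So $|x_i|\le6\delta\alpha d$, and (1) gives the discrepancy and the size.

For the space, note that $e^z=e^\eta e^{z-\eta}\ge(1+\eta)(1+z-\eta)$ for all $z$ and all $\eta\ge-1$. Take $z$ to be the right side of (4), take $\eta=\pm2\delta$, and add over the two signs:
$$Q_i^++Q_i^-\ge2-2\delta^2(r_i+\alpha n_i)+4\delta^2(x_i-2)=2+2\delta^2(r_i-3\alpha n_i-4).$$
Summing over $i$ and using $Q\le2m$ gives $\sum_i r_i\le3\alpha dT_{\rm avg}+4m$. All other storage is $O(m)$. □

## 4 Comparison and Examples

### 4.1 What the proof saves

The earlier routes to (3) are already short, so the saving is modest. It lies in the number of steps, and we claim no new balancing principle.

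The proof in [1] introduces a corrected penalty, computes its increments for keeping and for dropping, compares them to obtain the test, and uses the fact that the chosen increment is nonpositive. Those two increments are the two values of our term $2wg$. To use the averaging argument of [2] instead, one must show that the test minimizes the next squared norm, bound the minimum by a weighted mean, and evaluate that mean. In either case, the single line (2) replaces these steps.

The remaining parts of the theorem also become short. The proof in [1] divides the counts by $\alpha d$, although sample supports have denominator $s$, and leaves the correction to the reader. Identity (1) makes the correction exactly, without dividing by $s$. The space bound, which [1] states without proof, does not follow from the bound on $s$ alone, since kept transactions may be longer than average. It follows from (3) and $x\le x^2+1/4$. The sharper bound with $T_{\rm avg}$ in place of $m$ is implicit in the calculation of [1].

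### 4.2 Why the hypotheses are needed

*The sentinel.* Run Biased-L2 without it, at $\alpha=1/2$, on repetitions of the block $\{a,b\},\{a\},\{b\}$. The test values are $0,\frac12,\frac12$, and both errors return to zero after each block. Only the copies of $\{a,b\}$ are kept. Thus $s=d/3$, $f(a;S)=1$ and $f(a;D)=2/3$, however large $d$ is. The theorem of [1] must therefore be read with the sentinel that its proof introduces.

*Small rates in Biased-EA.* For every $0<\delta<1$, Biased-EA keeps the first transaction $j$, because the coefficient of $b$ in the new $Q$ is
$$|j|\,\delta\bigl((1-\delta)^\alpha-(1+\delta)^\alpha\bigr)<0 .$$
Hence $s\ge1$, whereas the size bound $\alpha d+O(\sqrt{\alpha d\ln(2m)})$ tends to zero with $\alpha$ for fixed $d,m$. Some separate treatment of small $\alpha d$ is therefore necessary. Theorem 1 needs none.

## 5 Concluding Remarks

With a sentinel, the discrepancy, size and memory guarantees of Biased-L2 all follow from one sum of squares, which is controlled by the sign condition $wg\le0$. Biased-L2 does not use $d$, so Theorem 1 also holds after every nonempty prefix of a stream, with $d$ and $T_{\rm avg}$ taken for that prefix.
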